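\documentclass[12pt]{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\begin{document}

\title[Upper critical dimension six at a neural saddle-node]{\bf Upper critical dimension six at the saddle-node of a Wilson--Cowan lattice with additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cowan, Neuman and van Drongelen proposed that an anti-Hebbian input synapse makes a bistable neural network critical by carrying it to its saddle-node bifurcations. They predicted directed percolation there, with upper critical dimension four. We analyze the saddle-node rigorously, in every dimension $d$, for a Wilson--Cowan lattice with symmetric short-range excitatory weights, no refractory factor, and additive Gaussian noise of variance $1/N$. The dividing dimension is six. On a torus of side $L$ there is a renormalized critical input. At a small distance $\delta$ below it, the relaxation time and the susceptibility are of order $\delta^{-1/2}$. The logarithm of the time needed to leave the low state is of order $N\delta^{(6-d)/4}$ for $d\le5$, but of order $N$ for $d\ge7$. These statements require that $\delta\gg L^{-4}$ and that this order dominate $\log L$ (for $d\le5$, its fifth power). For $d\ge7$ they reach distances $\delta$ exponentially small in $N$. For $d\le5$ they come within logarithms of the Ginzburg scale $N^{-4/(6-d)}$. We deduce where a slow anti-Hebbian synapse, shared by the network, causes the low state to be lost. The proof uses convexity and Gaussian concentration, and needs no perturbation expansion.
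\end{abstract}

\maketitle

\section{Introduction}
{\it Self-organized criticality} is the proposal of Bak, Tang \& Wiesenfeld (1988) that slow driving can bring a system to a critical point without outside tuning. Gil \& Sornette (1996) recast it as a feedback loop between a fast bistable order parameter and a slow control parameter. Cowan, Neuman \& van Drongelen (2012) built such a loop from neurons. In their model an anti-Hebbian input synapse carries a bistable excitatory network back and forth between two saddle-node bifurcations. Using the field theory of Buice \& Cowan (2007), they predicted that the fluctuations near these points are those of {\it directed percolation} (DP), whose upper critical dimension is four. They left the noisy system as an open problem.

There is an older, competing prediction. A saddle-node of a spatially extended system is a {\it spinodal}, and the physics of spinodals points to a cubic field theory with upper critical dimension six (Gunton \& Yalabik 1978). At a distance $\delta$ from the spinodal the nucleation barrier should be proportional to $\delta^{(6-d)/4}$ (Klein \& Unger 1983, Binder 1984, Klein {\it et al.} 2007). Muratov \& Vanden-Eijnden (2004) studied the associated variational problem and found that in high dimensions the barrier does not vanish. Brinkman (2023) found a spinodal fixed point in a renormalization group treatment of spiking networks. DP itself is associated with transitions of the Wilson--Cowan model out of a silent absorbing state (Piuvezam {\it et al.} 2023).

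The closest rigorous results we know concern a single variable (Berglund \& Gentz 2002) or a fixed one-dimensional domain (Berglund \& Nader 2023). On a large lattice the noise itself moves the critical point. For $d\ge3$ the expected shift, of order $1/N$, is much larger than the expected width of the critical region. One therefore cannot reach that region by linearizing about the deterministic saddle-node.

In this paper we construct the shifted critical point without computing it, and prove the spinodal scaling laws around it for a network with additive noise.

\subsection{Dynamics of the lattice network}
Let $\Lambda=(\mathbb{Z}/L\mathbb{Z})^d$, $d\ge1$. The activity $u_x$ of the population at $x\in\Lambda$ obeys
\begin{equation}
du_x=\left[D\Delta u_x-\alpha u_x+f\big((w\star u)_x+h\big)\right]dt+N^{-1/2}dW_x .
\label{eq:model}
\end{equation}
Here $h$ is the input, $\alpha>0$, the $W_x$ are independent Brownian motions, and $N$ is proportional to the population size. The lattice Laplacian $\Delta$, with $D\ge0$, allows for gap junctions. The function $f$ is bounded, Lipschitz and $C^2$, for example a sigmoid.

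The recurrent current is $(w\star u)_x=\sum_{z\in\mathbb{Z}^d}w(z)u_{x+z}$. We assume that $w(z)=w(-z)\ge0$, that $w(0)>0$, and that $\sum_zw(z)e^{a_0|z|}<\infty$ for some $a_0>0$. If $D=0$ we also assume that $w(z)>0$ for $|z|=1$. Put $w_0=\sum_zw(z)$.

We suppose that the homogeneous noiseless equation loses its low state at a saddle-node $(u_*,h_*)$. That is, with $s_*=w_0u_*+h_*$,
\[
\alpha u_*=f(s_*),\qquad w_0f'(s_*)=\alpha,\qquad f''(s_*)>0 .
\]
The saddle-node of the high state, where $f''<0$, reduces to this one under $(u,h)\to(-u,-h)$. If $w$ is the unit mass at $0$, then $u+h$ solves a reaction--diffusion equation. The results for constant input thus also cover the classical spinodal of the lattice Ginzburg--Landau equation, with its nonlinearity cut off far from the saddle-node.

Fix a sufficiently small $\rho>0$. The initial state is any deterministic one with $u_*-\rho\le u_x(0)\le u_*-\rho/2$ for all $x$. The low state is {\it lost} at the time
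\[
\tau=\inf\{t\ge0:\ \max_xu_x(t)\ge u_*+\rho\}.
\]
The {\it propagator} is $G_{xy}(t,s)=\partial u_x(t)/\partial u_y(s)$, at fixed noise. Positive constants $c,C$ may depend on $\rho$ and on the fixed parameters of the model. They do not depend on $N$, $L$, the initial state, or the parameters $\delta$ and $g$ below. We write $X\asymp Y$ for $cY\le X\le CY$.

\subsection{From the action to additive noise}
The following remark motivates equation~\ref{eq:model} and is not used in the proofs. Cowan {\it et al.} (2012) freeze the density of quiescent cells in their action. Absorbing it into $f$, the integrand is
\[
\tilde n\,\partial_tn+\alpha(1-e^{-\tilde n})n-(e^{\tilde n}-1)f[s(n)].
\]
Its expansion about a fixed point $n_{cl}$ contains the term $-\alpha n_{cl}\tilde n^2$, which represents additive noise. This term is absent from their expanded action. It vanishes at a silent state, where the leading noise term is the DP vertex $\tilde n^2n$. At a saddle-node $n_{cl}>0$, and the additive term dominates. Equation~\ref{eq:model} keeps this term together with the full drift.

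\subsection{The critical point and its scaling laws}
Define
\[
B(R)=\left\{\begin{array}{ll}R^{3-d/2},&d\le5,\\ \log R,&d=6,\\ 1,&d\ge7,\end{array}\right.
\qquad \Gamma=\Gamma(\delta)=\frac{N}{B(\delta^{-1/2})}.
\]
Thus $\Gamma=N\delta^{(6-d)/4}$ for $d\le5$ and $\Gamma=N$ for $d\ge7$. Let $C_0$ be a sufficiently large constant. We call $\delta$ {\it admissible} if
\begin{equation}
C_0L^{-4}\le\delta\le1/C_0\qquad\mbox{and}\qquad\Gamma\ge C_0\log L .
\label{eq:adm}
\end{equation}

\begin{theorem}\label{th:crit}
There is a deterministic number $h_c=h_c(N,L)$, which tends to $h_*$ as $L\to\infty$ and $N/\log L\to\infty$, with the following property. For each admissible $\delta$, these statements hold with probability at least $1-e^{-c\Gamma}$.

(a) If $h=h_c+\delta$, then $\tau\asymp\delta^{-1/2}$.

(b) If $h=h_c-\delta$, then $\tau>e^{c\Gamma}$. For all $x,y$ and all $C\delta^{-1/2}\le s\le t\le e^{c\Gamma}$,
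\begin{eqnarray}
ce^{-C\sqrt\delta(t-s)}\le\sum_yG_{xy}(t,s)\le Ce^{-c\sqrt\delta(t-s)},\label{eq:relax}\\
0\le G_{xy}(t,s)\le C(1+t-s)^{-d/2}e^{-c\sqrt\delta(t-s)},\label{eq:diag}\\
\partial u_x(t)/\partial h\asymp\delta^{-1/2},\qquad u_x^{h+\delta/2}(t)-u_x^{h}(t)\asymp\delta^{1/2}.\label{eq:susc}
\end{eqnarray}
Superscripts denote the input, with the noise and the initial state held fixed.
\end{theorem}

\begin{theorem}\label{th:life}
Let $\delta$ be admissible and $h=h_c-\delta$. If $d\le5$, assume also that $\Gamma\ge C_0(\log L)^5$. Then with probability at least $1-e^{-c\Gamma}$,
\[
\log\tau\asymp N\delta^{(6-d)/4}\quad(d\le5),\qquad\log\tau\asymp N\quad(d\ge7),
\]
and $cN/\log(1/\delta)\le\log\tau\le CN$ for $d=6$.
\end{theorem}

For $d\ge7$ we may take $L=\lfloor e^{N/C_0}\rfloor$ and $\delta=C_0L^{-4}$. The critical point is then sharp to an accuracy beyond every power of $1/N$, and the exponents in Theorem~\ref{th:crit} hold up to exponentially large scales. For $d\le5$ and $L=\lceil N\rceil$, both theorems hold down to $\delta=C(N^{-1}\log^5N)^{4/(6-d)}$.

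To compare with DP, let $\xi=\delta^{-1/4}$ be the diffusion length over one relaxation time. Power counting for DP measures the weakness of fluctuations by $N\xi^{d-4}$. In five dimensions this grows as the critical point is approached. Theorem~\ref{th:life} shows that there the barrier protecting the low state falls like $N/\xi$.

\section{Adding the modifiable synapse}
Let the input pass through one anti-Hebbian synapse shared by the network. In terms of $h$, the plasticity rule of Cowan {\it et al.} (2012) is
\begin{equation}
\frac{dh}{dt}=g\Big(\nu_0+\nu_1h-L^{-d}\sum_xu_x\Big),
\label{eq:plast}
\end{equation}
with rate $g>0$. The constant $\nu_1$ may have either sign, so their Hebbian inhibitory synapse is included. We assume that $\nu_0+\nu_1h_*>u_*$, which means that the synapse pushes the network through the saddle-node, as in their hysteresis cycle. We take $\rho$ small compared with this margin. We start from $h(0)=h_*-3w_0\kappa$, where $\kappa>0$ is a small constant fixed in section~\ref{sec:lin}.

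\begin{theorem}\label{th:plast}
For the coupled equations~\ref{eq:model} and~\ref{eq:plast}, each of the following holds with probability at least $1-e^{-c\Gamma(\delta)}$.

(a) If $\delta=g^{2/3}$ is admissible, then $h(\tau)-h_c\asymp g^{2/3}$.

(b) If $\delta$ is admissible and $e^{-c\Gamma(\delta)}\le g\le\delta^{3/2}$, then $|h(\tau)-h_c|\le C\delta$.

(c) If $d\le5$, $\delta=(N^{-1}\log(1/g))^{4/(6-d)}$ is admissible, and $\log(1/g)\ge C_0(\log L)^5$, then $h_c-h(\tau)\asymp\delta$.
\end{theorem}

Part (a) is the classical delay at a slowly crossed saddle-node (Haberman 1979), now measured from the renormalized critical point. Part (c), and part (b) with $\delta=C_0L^{-4}$, give the following dichotomy.

\begin{corollary}
Fix $0<\gamma<1$ and $k\ge1$, and let $g=\exp(-N^\gamma)$ and $L=\lceil N^k\rceil$. With probability tending to one as $N\to\infty$,
\begin{eqnarray*}
h_c-h(\tau)\asymp N^{-4(1-\gamma)/(6-d)}\qquad&&\mbox{if }d\le5,\\
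|h_c-h(\tau)|\le CL^{-4}&&\mbox{if }d\ge6 .
\end{eqnarray*}
\end{corollary}

In this regime only the size of the network limits the approach to criticality when $d\ge6$. When $d\le5$ the low state is lost at a distance whose order does not depend on $k$.

The proofs have two parts. We first tune the input so that the propagator is marginally stable on a time window of length $R$, and show that its row and column sums are then nearly constant in space. We then use convexity to join the windows and to compare different values of $R$.

Several tools are borrowed. The decay estimate is the method of Nash (1958), in the form used for time-dependent Markov chains by Saloff-Coste \& Z\'u\~niga (2011). Bounding fluctuations through Green's functions is standard in stochastic homogenization (Gloria \& Otto 2011). Continuity arguments like ours appear in Brydges, Fr\"ohlich \& Sokal (1983), and the blow-up argument is that of Kaplan (1963). Spatial flatness of the row sums is the analog of weak disorder for directed polymers (Bolthausen 1989), except that here the disorder is generated by the solution itself.

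\section{Linearizing about a noisy trajectory}\label{sec:lin}
After shifting and rescaling, which changes $N$ by a constant factor, we may assume that
\[
u_*=h_*=0,\qquad\alpha=w_0=1,\qquad f(0)=0,\qquad f'(0)=1 .
\]
Write $\varepsilon=N^{-1/2}$ and $wu=w\star u$. Let $\rho$ be so small that $f''>0$ and $1/2\le f'\le2$ on $[-4\rho,4\rho]$. By cutting off $f''$ we modify $f$ outside $I=[-3\rho,3\rho]$ so that
\[
1/2\le f'\le2,\qquad0\le f''\le C\qquad\mbox{on }\mathbb{R}.
\]
The inputs in the theorems will satisfy $|h|\le\rho$, and the events we use force $u\ge-2\rho$. On those events the modification does not change the solution before $\tau$. Unless stated otherwise, $f$ is now the modified function.

We take $W$ two-sided in time and drive all solutions by the same $W$. Since the noise is additive, the equation is solved path by path. It is cooperative, so solutions increase with the initial state and the input, and supersolutions dominate solutions.

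\subsection{Gains and propagators}
The {\it gain} of a solution is $b_x(t)=f'((wu(t))_x+h)\in[1/2,2]$. For any gain $b$ and any {\it tilt} $a\in\mathbb{R}^d$ with $|a|\le a_0$, put
\[
(A^a\zeta)_x=-(1+2dD)\zeta_x+\sum_z\big[D1_{|z|=1}+b_xw(z)\big]e^{a\cdot z}\zeta_{x+z}.
\]
Let $G^a(t,s)$ be the propagator of $\zeta'=A^a\zeta$. Its entries are nonnegative and increase with $b$. We omit the superscript when $a=0$, which gives the propagator of Theorem~\ref{th:crit}. Denote the row sums, the column sums and their common average by
\begin{eqnarray*}
\varphi^a_x(s,t)=\sum_yG^a_{xy}(t,s),\qquad\psi^a_y(s,t)=\sum_xG^a_{xy}(t,s),\\
Z^a(s,t)=L^{-d}\sum_{x,y}G^a_{xy}(t,s).
\end{eqnarray*}
All three lie between $e^{-C(t-s)}$ and $e^{C(t-s)}$, and $Z(s,t)\le e^{t-s}$. Hence, if $[s,t]$ contains $[s',t']$ and is longer by $r$,
\begin{equation}
e^{-Cr}\min_y\varphi^a_y(s',t')\le\varphi^a_x(s,t)\le e^{Cr}\max_y\varphi^a_y(s',t').
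\label{eq:net}
\end{equation}
The same holds for $\psi^a$ and $Z^a$.

\subsection{Using convexity}
Let $u$ and $v$ be solutions with inputs $h$ and $h+\Delta h$. Let $b$ and $A$ belong to $u$. By Taylor's formula, $\zeta=v-u$ satisfies
\begin{equation}
\zeta'=A\zeta+b\,\Delta h+Q,\qquad0\le Q_x\le C\big((w\zeta)_x+\Delta h\big)^2 .
\label{eq:diff}
\end{equation}
Suppose that the currents $wu+h$ and $wv+h+\Delta h$ lie in $I$, and that $\Delta h$ and all the $\zeta_x$ have the same sign, zero being allowed. Since $w(0)>0$, we then also have
\begin{equation}
Q_x\ge c\zeta_x^2 .
\label{eq:strict}
\end{equation}

\begin{lemma}\label{lem:deficit}
Let $v\le u$ be solutions on $[s,t]$ with the same input and with currents in $I$. Suppose that the row sums of the propagator of $u$ are at most $e^3$ on all subintervals. Then $u(t)-v(t)\le K_1/(t-s)$, where $K_1$ depends only on $w(0)$ and $\min_If''$.
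\end{lemma}

\pf Fix $x$ and let $J(r)=[G(t,r)(u-v)(r)]_x\ge0$. By equations~\ref{eq:diff} and~\ref{eq:strict} and the Cauchy--Schwarz inequality, $J'=-[G(t,r)Q]_x\le-ce^{-3}J^2$. Integrate from $s$ to $t$.\eop

Let $O(t)=\int_{-\infty}^te^{(t-r)(D\Delta-1)}dW(r)$. We call the noise {\it quiet} on a time interval if $|\varepsilon O_x(t)|\le\kappa$ there for all $x$. The supremum of $O_x$ over a unit interval has a Gaussian tail, uniformly in $L$. On an interval of length $T\ge1$ the noise therefore fails to be quiet with probability at most
\begin{equation}
CL^dTe^{-c\kappa^2N}.
\label{eq:quiet}
\end{equation}
The next lemma is proved in the appendix.

\begin{lemma}\label{lem:quiet}
There is a constant $t_0$ such that, given $K$, the following hold for all sufficiently small $\kappa\le\rho/4$. We consider times $t\ge s$ in an interval of quiet noise, and inputs in $[-4\kappa,4\kappa]$ that may depend on time.

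(i) If $u(s)\ge-\rho$, then $u(t)\ge-2\rho$. Moreover $u(t)\ge-\rho/2$ for $t\ge s+t_0$.

(ii) If $u(s)\equiv-\rho$, then $u(t)\le0$ for $t\le s+2K$.

(iii) Let $u(s)\equiv-\rho$. For $h=-2\kappa$ all gains are at most $1$. For $h=2\kappa$ all gains are at least $f'(\kappa)>1$ once $t\ge s+2\rho/\kappa$.
\end{lemma}

We fix $K=\max(t_0,4K_1/\rho)$, and then fix $\kappa$.

\section{Controlling the propagator on one window}\label{sec:window}
Put $N_R=N/B(R)$. We call a time scale $R$ {\it usable} if
\[
C_1\le R\le L^2\qquad\mbox{and}\qquad N_R\ge C_1\log L,
\]
where $C_1$ is a large constant. The constant $C_0$ in equation~\ref{eq:adm} is chosen last of all. In this section $R$ is usable, and $u$ is the solution with $u(0)\equiv-\rho$ and constant input $h$.

Let $j_R=\lceil\log_4R\rceil$. We use the tilts $0$ and $\pm2^{-j}a_0e_i$, where $0\le j\le j_R$ and the $e_i$ are the unit vectors. A {\it discrepancy} is any of the quantities
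\[
\log\varphi^a_x(s,t)-\log\varphi^{\pm a}_y(s,t),\qquad\log\psi^a_x(s,t)-\log\psi^{\pm a}_y(s,t).
\]
For $S\le R$, let $\Theta_S$ be the largest absolute value of a discrepancy with $0\le s\le t\le S$, and let
\[
\Xi_S=\max_{0\le s\le t\le S}\log Z(s,t).
\]
On $[0,S]$ each row or column sum is within a factor $e^{\Theta_S}$ of the corresponding $Z^a$. Since $Z^a(s,t)=L^{-d}\sum_y\psi^a_y(r,t)\varphi^a_y(s,r)$, we have, for $s\le r\le t\le S$,
\begin{equation}
|\log Z^a(s,t)-\log Z^a(s,r)-\log Z^a(r,t)|\le\Theta_S .
\label{eq:mult}
\end{equation}

\subsection{From flatness to decay}
\begin{lemma}\label{lem:nash}
If $\Theta_S\le1$ and $0\le s\le t\le S$, then every row and every column of $G^a(t,s)$ has $\ell^2$ norm at most $CZ^a(s,t)(1+t-s)^{-d/4}$.
\end{lemma}

\pf Drop the superscript $a$, fix $x,s,t$, and write $Z=Z(s,t)$. For $r\in[s,t]$ abbreviate $\varphi_y=\varphi_y(s,r)$ and $\psi_y=\psi_y(r,t)$. Set
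\[
k_y=G_{xy}(t,r)/\psi_y,\qquad E(r)=Z^{-1}\sum_y\varphi_y\psi_yk_y^2 .
\]
By equation~\ref{eq:mult}, all the weights $\psi_y\varphi_{y'}/Z$ lie in $[e^{-3},e^3]$. Thus $E\asymp\|k\|_2^2$ and $E(t)\le e^3$. Also $\|k\|_1\le C$, because $\sum_y\varphi_y\psi_yk_y=\varphi_x(s,t)\le eZ$.

As functions of $r$, $\varphi$ solves $\zeta'=A\zeta$, while $\psi$ and $\psi k$ solve $\zeta'=-A^T\zeta$. Differentiation gives
\[
E'(r)=Z^{-1}\sum_{y,y'}\psi_yA_{yy'}\varphi_{y'}(k_y-k_{y'})^2\ge c\|\nabla k\|_2^2 .
\]
Here we used that the off-diagonal entries of $A$ are nonnegative, and bounded below for nearest neighbors.

Averaging over boxes of side $m\le L$ gives
\[
\|k\|_2^2\le Cm^2\|\nabla k\|_2^2+Cm^{-d}\|k\|_1^2 .
\]
Take $m$ to be a large multiple of $E^{-1/d}$. It follows that $E'\ge cE^{1+2/d}$ whenever $E\ge CL^{-d}$. Since $E$ is nondecreasing, integration backwards from $t$ gives $E(s)\le C(1+t-s)^{-d/2}+CL^{-d}$. The last term is absorbed because $t-s\le L^2$. Finally $G_{xy}(t,s)\le eZk_y(s)$, which proves the bound for rows. For columns, transpose and reverse time.\eop

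\subsection{From decay to insensitivity}
We now shift the noise to $W+\lambda\int_0^\cdot k(r)dr$, with $k\in L^2([0,S]\times\Lambda)$ of norm $\|k\|$. A dot denotes the derivative in $\lambda$.

\begin{lemma}\label{lem:sens}
Suppose that $\Theta_S\le1$ and $\Xi_S\le4$. Let $Y$ be $\varphi^a_x(s,t)$ or $\psi^a_x(s,t)$, with $0\le s\le t\le S$. Then $|\dot Y|/Y\le CN_R^{-1/2}\|k\|$.
\end{lemma}

\pf Duhamel's formula gives
\[
\dot u(q)=\varepsilon\int_0^qG(q,r)k(r)\,dr,\qquad\dot Y=\int_s^tp(q)\cdot w\dot u(q)\,dq .
\]
To describe $p$, let $w^a$ be the operator with weights $w(z)e^{a\cdot z}$, and let $f''_y$ be $f''$ evaluated at the current of site $y$ at time $q$. For a row sum and a column sum, respectively,
\[
p_y(q)=G^a_{xy}(t,q)\,f''_y\,[w^a\varphi^a(s,q)]_y,\qquad p_y(q)=\psi^a_y(q,t)\,f''_y\,[w^aG^a(q,s)]_{yx}.
\]
Put $t^*=t$ in the first case and $t^*=s$ in the second. Equation~\ref{eq:mult} and Lemma~\ref{lem:nash} give
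\[
\|p(q)\|_1\le CY,\qquad\|p(q)\|_2\le CY(1+|q-t^*|)^{-d/4}.
\]

The matrix $G(q,r)$ has row and column sums at most $e^5$, so it is bounded on $\ell^2$. Its rows have $\ell^2$ norm at most $C(1+q-r)^{-d/4}$. Pair the first fact with the bound on $\|p\|_2$, and the second with the bound on $\|p\|_1$. The better of the two estimates yields
\[
\|G(q,r)^Twp(q)\|_2\le CY(1+|q-t^*|+|r-t^*|)^{-d/4}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}
(\dot Y/Y)^2\le C\varepsilon^2\|k\|^2\int_0^R\left(\int_0^R(1+q+r)^{-d/4}dq\right)^2dr .
\label{eq:six}
\end{equation}
For $d\ge6$ the inner integral is at most $C(1+r)^{1-d/4}$, so the double integral is at most $CB(R)$. For $d\le5$, drop the $1$ and rescale. The result is $R^{3-d/2}\int_0^1(\int_0^1(q+r)^{-d/4}dq)^2dr$, and here the inner integral is at most $Cr^{-1/4}$. This again gives $CB(R)$.\eop

Equation~\ref{eq:six} is where the dimension six enters.

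\subsection{From insensitivity back to flatness}
The quantity $\Xi_R$ is continuous in $h$. It is nondecreasing in $h$, because $f$ is convex. Define
\[
h_R=\sup\{h:\ \PP(\Xi_R\le1)\ge1/2\}.
\]
Equation~\ref{eq:quiet} and Lemma~\ref{lem:quiet}(iii) show that $|h_R|\le2\kappa$ when $C_1$ is large. Taking limits from either side, we see that at $h=h_R$
\begin{equation}
\PP(\Xi_R\le1)\ge1/2,\qquad\PP(\Xi_R\ge1)\ge1/2 .
\label{eq:median}
\end{equation}

We use Gaussian concentration in the following form (Bogachev 1998, section 4.5). Call a bounded measurable function $H$ of the noise {\it $\beta$-Lipschitz} if every shift by $\int k$ changes it by at most $\beta\|k\|$. Then
\begin{equation}
\PP(|H-\EE H|\ge r)\le2e^{-r^2/(2\beta^2)}.
\label{eq:conc}
\end{equation}

\begin{proposition}\label{prop:flat}
Let $h=h_R$. Let $1/L\le\eta\le1/100$ and $\eta^2N_R\ge C\log L$. Then
\[
\PP(\Theta_R\le\eta,\ \Xi_R\le2)\ge1-e^{-c\eta^2N_R}.
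\]
Moreover, there are deterministic times $0\le s_R<t_R\le R$ such that $\log Z(s_R,t_R)\ge1/2$ with probability at least $1-e^{-cN_R}$.
\end{proposition}

\pf Let $V_S=\max(\Theta_S/\eta,\Xi_S)$ and $\beta=C\eta^{-1}N_R^{-1/2}$. Along any line of shifts $V_S$ is continuous. On the open set where $V_S<4$, Lemma~\ref{lem:sens} bounds the derivative of every function in the maximum defining $V_S$. For $\log Z$ we use that $Z$ is an average of row sums. Therefore $\min(V_S,4)$ is $\beta$-Lipschitz on the whole space.

Suppose that for some $S\le R$
\begin{equation}
\PP(V_S\le1)\ge1/4 .
\label{eq:ind}
\end{equation}
Since $\beta$ is small, equation~\ref{eq:conc} gives first $\EE\min(V_S,4)\le3/2$, and then $\PP(V_S>2)\le2e^{-c/\beta^2}$.

Let $\chi=\min(1,(3-V_S)_+)$, and let $X$ be a discrepancy on a subinterval of $[0,S]$. Where $\chi\ne0$ we have $|X|\le3\eta$. Hence $\chi X/\eta$ is $C\beta$-Lipschitz.

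The law of the noise, and the variable $\chi$, are invariant under translations and under the reflection $x\to-x$. The reflection changes $a$ to $-a$. The two logarithms in $X$ are bounded and are related by such a symmetry, so $\EE[\chi X]=0$. By equation~\ref{eq:conc},
\[
\PP(V_S\le2,\ |X|>\eta/4)\le2e^{-c/\beta^2}.
\]

Apply this to all discrepancies whose times lie on a grid of mesh $c'\eta$, where $c'$ is a small constant. There are at most $L^C$ of them. Equation~\ref{eq:net} passes from the grid to all intervals, those without a grid point being covered by their short length. We obtain
\begin{equation}
\PP(\Theta_S\le\eta/2,\ \Xi_S\le2)\ge1-L^Ce^{-c/\beta^2}\ge1-e^{-c\eta^2N_R}\ge3/4 .
\label{eq:improved}
\end{equation}

Let $S'=\min(S+c'\eta,R)$. Equation~\ref{eq:net} gives $\Theta_{S'}\le\Theta_S+\eta/2$ for every noise path, and $\Xi_{S'}\le\Xi_R$. So equations~\ref{eq:median} and~\ref{eq:improved} imply equation~\ref{eq:ind} with $S'$ in place of $S$. Since $V_0=0$, induction gives equation~\ref{eq:improved} for $S=R$. The error probabilities do not accumulate, because each step uses only equation~\ref{eq:ind}.

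For the last claim take $\eta=1/100$ and $S=R$. With probability at least $1/4$ we have both $\chi=1$ and $\Xi_R\ge1$. Hence some deterministic grid interval $[s_R,t_R]$ satisfies $\PP(H\ge0.9)\ge L^{-C}$, where $H=\chi\,(\log Z(s_R,t_R))_+$. The function $H$ is $C\beta$-Lipschitz. Since $N_R\ge C_1\log L$, equation~\ref{eq:conc} forces $\EE H\ge0.7$. It then gives $\PP(H<1/2)\le e^{-cN_R}$.\eop

\section{Combining the windows}\label{sec:combine}
Let $U^\sigma$ be the solution with input $h_R$ started from $-\rho$ at time $\sigma$. Call $\sigma$ {\it good} if both conclusions of Proposition~\ref{prop:flat}, with $\eta=1/100$, hold for $U^\sigma$ on $[\sigma,\sigma+R]$. For good $\sigma$:
\begin{itemize}
\item all row and column sums on subintervals of $[\sigma,\sigma+R]$ are at most $e^3$;
\item all row sums on $[\sigma+s_R,\sigma+t_R]$ are at least $1$;
\item by equation~\ref{eq:mult}, all row sums on subintervals of $[\sigma+s_R,\sigma+t_R]$ are at least $e^{-4}$.
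\end{itemize}

Put $\ell=t_R-s_R$. Then $\ell\ge1/2$, since $Z(s,t)\le e^{t-s}$. Put $\sigma_j=jR/3$ and $T=e^{c_1N_R}$, with $c_1$ a small constant. Let $\Omega_R$ be the event that the noise is quiet on $[-3T,3T]$ and that all the times $j\ell$ and $\sigma_j$ in $[-2T,2T]$ are good. For large $C_1$ we have $T\ge L^{10}$, and a union bound gives
\[
\PP(\Omega_R)\ge1-e^{-cN_R}.
\]
In this section we work on $\Omega_R$, at times in $[0,T]$, with inputs in $[-4\kappa,4\kappa]$.

\subsection{Persistence}
\begin{lemma}\label{lem:persist}
Suppose that $u(0)\le-\rho/2$ and that the input never exceeds $h_R-18K_1R^{-2}$. Then
\begin{equation}
u(t)\le U^{\sigma_j}(t)\le\rho/2\qquad\mbox{for }t\in[\sigma_{j+2},\sigma_{j+3}].
\label{eq:upper}
\end{equation}
\end{lemma}

\pf We first show that $U^\sigma<\rho/2$ on $[\sigma,\sigma+R]$ for good $\sigma$. Otherwise let $t$ be the first time at which a coordinate equals $\rho/2$. By Lemma~\ref{lem:quiet}, $t>\sigma+2K$ and $-2\rho\le U^{t-K}\le U^\sigma$ on $[t-K,t]$. Lemmas~\ref{lem:deficit} and~\ref{lem:quiet}(ii) give $U^\sigma(t)\le U^{t-K}(t)+K_1/K\le\rho/4$, a contradiction.

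Since $R/3\ge t_0$, the same two lemmas show that on $[\sigma_{j+2},\sigma_{j+3}]$
\[
0\le U^{\sigma_j}-U^{\sigma_{j+1}}\le3K_1/R,\qquad U^{\sigma_{j+1}}\ge-\rho/2 .
\]
On this interval define
\[
\bar u=(1-\lambda)U^{\sigma_j}+\lambda U^{\sigma_{j+1}},\qquad\lambda=3(t-\sigma_{j+2})/R .
\]
The pieces join continuously, and $\bar u$ has the same noise term as $u$. By convexity of $f$, and then by $f'\ge1/2$, its drift is at least
\[
(D\Delta-1)\bar u+f(w\bar u+h_R)-\frac{9K_1}{R^2}\ \ge\ (D\Delta-1)\bar u+f\Big(w\bar u+h_R-\frac{18K_1}{R^2}\Big).
\]
So $\bar u$ is a supersolution with $\bar u(0)\ge u(0)$. Hence $u\le\bar u\le U^{\sigma_j}$.\eop

\subsection{Escape}
Define a gain $b^\circ$ by using the gain of $U^{j\ell}$ on $[j\ell+s_R,j\ell+t_R)$. These intervals tile the time axis. Any time interval consists of complete tiles and at most two partial ones. The propagator $G^\circ$ of this gain therefore satisfies
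\begin{equation}
\varphi^\circ_x(s,t)\ge e^{-8}\qquad\mbox{for all }x\mbox{ and }s\le t .
\label{eq:marginal}
\end{equation}

\begin{lemma}\label{lem:escape}
If $u(0)\ge-\rho$ and the input is at least $h_R+R^{-2}$, then $\tau\le CR$.
\end{lemma}

\pf By comparison we may take $u(0)\equiv-\rho$ and input $h_R+R^{-2}$. Suppose that $\tau>t_1$, where $3R<t_1\le T$. Put $\zeta=u-U^0\ge0$.

By Lemma~\ref{lem:quiet}(i), $U^0\ge U^\sigma$ for $\sigma\ge t_0$. So the gain of $U^0$ is at least $b^\circ$ after time $2R$. Equations~\ref{eq:diff} and~\ref{eq:strict} give
\[
\zeta'\ge A^\circ\zeta+R^{-2}/2+c\zeta^2\qquad\mbox{on }[2R,t_1].
\]
Fix $x$, and set $J(r)=[G^\circ(t_1,r)\zeta(r)]_x$ and $m(r)=\varphi^\circ_x(r,t_1)$. By the Cauchy--Schwarz inequality,
\[
J'\ge R^{-2}m/2+cJ^2/m .
\]
Equation~\ref{eq:marginal} implies that $m(r)\ge e^{-8}m(r')$ for $r\le r'$. Let $m^*$ be the maximum of $m$ on $[3R,t_1]$. Integrating the first term over $[2R,3R]$ gives $J(3R)\ge cm^*/R$. After that time $J'\ge cJ^2/m^*$. Since $J(t_1)$ is finite, $t_1-3R\le Cm^*/J(3R)\le CR$. As $T$ is much larger than $CR$, the lemma follows.\eop

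\subsection{The critical input}
Let $R$ and $R'$ be usable. Then $\Omega_R\cap\Omega_{R'}$ has positive probability, and both time horizons exceed $CL^2$. If $h_R+R^{-2}\le h_{R'}-18K_1R'^{-2}$, Lemmas~\ref{lem:persist} and~\ref{lem:escape} would contradict each other on this event. Exchanging the roles of $R$ and $R'$ as well, we conclude that
\begin{equation}
|h_R-h_{R'}|\le CR^{-2}\qquad\mbox{for }R\le R' .
\label{eq:cauchy}
\end{equation}

We define $h_c$ to be $h_R$ for the largest usable $R$, and $h_c=h_*$ if there is none. The largest usable $R$ tends to infinity when $L$ and $N/\log L$ do. In that limit the argument for $|h_R|\le2\kappa$ applies with any smaller fixed $\kappa$, so $h_c\to h_*$.

Given an admissible $\delta$, we set $R=K_2\delta^{-1/2}$. By equation~\ref{eq:cauchy}, the constant $K_2\ge1$ can be chosen so that
\begin{equation}
h_c-\delta/2\le h_R-18K_1R^{-2},\qquad h_R+R^{-2}\le h_c+\delta .
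\label{eq:choice}
\end{equation}
For large $C_0$ this $R$ is usable, and $N_R\asymp\Gamma$.

\subsection{Proof of Theorem~\ref{th:crit}}
Let $u$ have input $h=h_c-\delta$. Lemma~\ref{lem:persist} gives $\tau>T\ge e^{c\Gamma}$.

{\it Short intervals.} By equation~\ref{eq:upper}, the gain of $u$ on $[\sigma_{j+2},\sigma_{j+3}]$ is at most that of $U^{\sigma_j}$. An interval of length at most $R$ splits into at most four such pieces, each with bounded row and column sums. Split the longest piece in half, and apply Lemma~\ref{lem:nash} to a row of the later half and a column of the earlier half. For $s\ge0$ and $t-s\le R$ this gives
\begin{equation}
\varphi_x(s,t)\le C,\qquad G_{xy}(t,s)\le C(1+t-s)^{-d/2}.
\label{eq:short}
\end{equation}

{\it Part (a).} The upper bound follows from Lemma~\ref{lem:escape} and equation~\ref{eq:choice}. For the lower bound, let $v$ agree with $u$ at some time $s\le T-R$ and have input $h_c+\delta$ afterwards. By equations~\ref{eq:diff} and~\ref{eq:short}, $\zeta=v-u$ satisfies $\|\zeta(t)\|_\infty\le C\int_s^t(\delta+\|\zeta\|_\infty^2)dr$ for $t\le s+R$. Hence
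\begin{equation}
v(t)\le\rho/2+\sqrt\delta<\rho\qquad\mbox{for }s\le t\le s+c\delta^{-1/2}.
\label{eq:delay}
\end{equation}
Taking $s=0$ completes the proof of (a).

{\it The lower bound in equation~\ref{eq:relax}.} Let $\sigma\ge t_0$ be good. Then $u$ dominates the solution with input $h$ started from $-\rho$ at time $\sigma$. Compare the latter with $U^\sigma$ by equation~\ref{eq:diff}, linearizing about $U^\sigma$ and using only $Q\ge0$. Since $0\le h_R-h\le2\delta$, we get
\begin{equation}
u\ge U^\sigma-C\delta R\ge U^\sigma-C\sqrt\delta\qquad\mbox{on }[\sigma,\sigma+R].
\label{eq:lower}
\end{equation}
After time $2R$ the gain of $u$ is therefore at least $e^{-C\sqrt\delta}b^\circ$.

Let $F(\theta)$ be the logarithm of the sum of row $x$, on $[s,t]$, for the gain $e^\theta b^\circ$. That row sum is a power series in $e^\theta$ with nonnegative coefficients, so $F$ is convex. Also $F(1)-F(0)\le C(t-s)$. It follows that $F(-\theta)\ge F(0)-C\theta(t-s)$ for $\theta\ge0$. With equation~\ref{eq:marginal}, this proves the lower bound for $s\ge2R$.

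{\it The remaining bounds.} Let $\zeta=u^{h+\delta/2}-u^h\ge0$. Lemma~\ref{lem:persist} applies to both solutions, so
\begin{equation}
\zeta'\ge A\zeta+\delta/4+c\zeta^2\ge A\zeta+c\sqrt\delta\,\zeta .
\label{eq:super}
\end{equation}
Let $t\ge3R$. The first inequality gives $\zeta_x(t)\ge(\delta/4)\int_{t-R}^t\varphi_x(s,t)ds\ge c\sqrt\delta$. Equation~\ref{eq:upper} for $u^{h+\delta/2}$, and equation~\ref{eq:lower} with $\sigma=\sigma_j$, give $\zeta_x(t)\le C\sqrt\delta$. This is the second claim in equation~\ref{eq:susc}.

The second inequality in equation~\ref{eq:super} gives $G(t,s)\zeta(s)\le e^{-c\sqrt\delta(t-s)}\zeta(t)$. Since $\zeta\asymp\sqrt\delta$, the upper bound in equation~\ref{eq:relax} follows for $s\ge3R$.

For $t-s\le R$, equation~\ref{eq:diag} follows from equation~\ref{eq:short}. For longer intervals, use $G_{xy}(t,s)\le CR^{-d/2}\varphi_x(s+R,t)$ and decrease the constant in the exponent.

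Finally, $\partial u(t)/\partial h=\int_0^tG(t,s)b(s)ds$. Equation~\ref{eq:short} extends the upper bound in equation~\ref{eq:relax} to all $s\ge0$. So each coordinate of this integral is of order $\delta^{-1/2}$ for $t\ge3R$.\eop

\section{Nucleation}
To bound the lifetime from above for $d\le5$, we push the network with a fluctuation confined to a box of side $O(\sqrt R)$. This requires that the propagator spread no faster than diffusively. The tilts were introduced for this purpose.

\subsection{Diffusive spreading}
\begin{lemma}\label{lem:spread}
In the setting of section~\ref{sec:window}, suppose that $\Theta_R\le\eta=(\log L)^{-2}$ and $\Xi_R\le2$. Then $\varphi^a_x(s,t)\le C$ for $a=\pm2^{-j_R}a_0e_i$ and $0\le s\le t\le R$.
\end{lemma}

\pf Extend the gain periodically to $\mathbb{Z}^d$, and let $\tilde G$ be the propagator there. Then
\begin{equation}
\varphi^a_x(s,t)=\sum_{z\in\mathbb{Z}^d}\tilde G_{x,x+z}(t,s)e^{a\cdot z}.
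\label{eq:lift}
\end{equation}
So on any time interval $P$, the ratio $Z^a/Z$ is the moment generating function of a random displacement $z$. Define
\[
H(a,P)=\log\frac{Z^a+Z^{-a}}{2Z}=\log\langle\cosh(a\cdot z)\rangle .
\]
We have $0\le H(a,P)\le C|P|$ and $|H(a,P)-\log(Z^a/Z)|\le\eta$. If $P$ is cut into $n$ consecutive intervals $P_m$, equation~\ref{eq:mult} gives
\[
\Big|H(a,P)-\sum_mH(a,P_m)\Big|\le3n\eta .
\]

By continuity we can choose the cuts so that $H(a,P_m)=\sqrt\eta$, except that the last value may be smaller. Then
\[
n\sqrt\eta\,(1-3\sqrt\eta)\le H(a,P)+\sqrt\eta .
\]
The inequality $\cosh(y/2)-1\le(\cosh y-1)/4$ gives $H(a/2,P_m)\le(\sqrt\eta+\eta)/4$. Summing over the same intervals,
\[
H(a/2,P)\le\frac{n\sqrt\eta}{4}(1+13\sqrt\eta)\le\frac{1+C\sqrt\eta}{4}\big(H(a,P)+\sqrt\eta\big).
\]
Iterate this $j_R$ times, starting from $a=a_0e_i$. Since $j_R\sqrt\eta\le C$, we obtain $H(2^{-j_R}a_0e_i,P)\le C4^{-j_R}R+C\le C$. For the tilts in the lemma, therefore, $\varphi^a_x\le e^\eta Z^a\le CZ\le C$.\eop

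\subsection{Proof of Theorem~\ref{th:life}}
The lower bounds are part of Theorem~\ref{th:crit}.

Let $d\le5$. Let $u$ start from $-\rho$ with input $h_c-\delta$, and take $R$ as in equation~\ref{eq:choice}. Since $\Gamma\ge C_0(\log L)^5$, Proposition~\ref{prop:flat} applies with $\eta=(\log L)^{-2}$. So with probability at least $1/2$, the event $\Omega_R$ occurs and Lemma~\ref{lem:spread} applies to $U^{\sigma_4}$, $U^{\sigma_5}$ and $U^{\sigma_6}$. We work on this event.

On $[2R,3R]$ the gain of $u$ is dominated by the gains of these three solutions. Hence, for $r\in[2R,3R]$, its row sums $\varphi^a_0(r,3R)$ are bounded for the tilts of Lemma~\ref{lem:spread}. These tilts have $|a|\ge c/\sqrt R$. The proof of Theorem~\ref{th:crit} also gives $\varphi_0(r,3R)\asymp1$. By equation~\ref{eq:lift} and Markov's inequality, there is a deterministic box $\mathcal B\subset\Lambda$ about $0$, of volume at most $CR^{d/2}$, such that
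\[
\sum_{y\in\mathcal B}G_{0y}(3R,r)\ge c\qquad\mbox{for }2R\le r\le3R .
\]

Shift the noise by $\int k$, where $k=K_3\sqrt N R^{-2}$ on $[2R,3R]\times\mathcal B$ and $k=0$ elsewhere. Let $v$ be the resulting solution and $\zeta=v-u\ge0$. If $v$ stayed below $\rho$ until time $3R$, we would have
\[
\zeta'\ge A\zeta+K_3R^{-2}1_{\mathcal B}+c\zeta^2\qquad\mbox{on }[2R,3R].
\]
Then $J(r)=[G(3R,r)\zeta(r)]_0$ would satisfy $J'\ge cK_3R^{-2}+cJ^2$. For a large constant $K_3$ this forces blow-up before time $3R$, which is impossible. So $v$ reaches $\rho$ by time $3R$ with probability at least $1/2$.

The cost of the shift is $\|k\|^2\le CNR^{d/2-3}\le C\Gamma$. The Cameron--Martin formula and the Cauchy--Schwarz inequality give $1/2\le\PP(\tau\le3R)^{1/2}e^{\|k\|^2/2}$. Thus
\[
\PP(\tau\le3R)\ge e^{-C\Gamma}.
\]

Now restart a solution from $-\rho$ at each of the times $3R,6R,\dots$. These trials are independent. One of them succeeds by time $e^{C'\Gamma}$, except with probability $e^{-\Gamma}$. While the noise is quiet, the solution in the theorem dominates all of them, by Lemma~\ref{lem:quiet}(i). Since $\Gamma\le N\delta^{1/4}$ and $\delta$ is small, equation~\ref{eq:quiet} shows that the noise is quiet until time $e^{C'\Gamma}$, except with probability $e^{-cN}$. This proves the case $d\le5$.

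For $d\ge6$ we return to the original, bounded $f$. Duhamel's formula gives
\[
u_0((n+1)N)\ge\varepsilon Y_n-C-e^{-N}\|u(nN)\|_\infty ,
\]
where the $Y_n$ are independent centered Gaussians with variance at least $c$. Each event $\varepsilon Y_n\ge C+1+\rho$ has probability at least $e^{-C'N}$. Except with probability $e^{-N}$, one of the first $e^{2C'N}$ of these events occurs and, by Gaussian tail bounds, $\|u(nN)\|_\infty\le e^N$ at all those times. Hence $\tau\le e^{CN}$.\eop

\section{Returning to the synapse}
We now prove Theorem~\ref{th:plast}. In normalized units $h(0)=-3\kappa$ and $|h_c|\le2\kappa$. As long as $t\le\tau$, $h\le4\kappa$ and the noise is quiet, equation~\ref{eq:plast} and Lemma~\ref{lem:quiet}(i) give
\begin{equation}
cg\le dh/dt\le Cg .
\label{eq:sweep}
\end{equation}
Thus only times up to $C/g$ matter. In each case below this is within the horizon $T$ of the event $\Omega_R$ that we use, so the noise is quiet throughout. By enlarging $C_0$, we may apply the earlier results to fixed multiples of $\delta$.

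Lower bounds on $h(\tau)$ come from Lemma~\ref{lem:persist} and equation~\ref{eq:delay}, which hold path by path. For upper bounds, let $S$ be the stopping time at which $h$ first reaches a given level near $h_c$. If $S<\tau$, then $S\ge c/g\ge t_0$, so $u(S)\ge-\rho$. From then on $u$ dominates the solution started from $-\rho$ at time $S$ with the input frozen at that level. By the strong Markov property, our upper bounds on $\tau$ apply to this frozen solution.

{\it Part (a).} Put $\delta'=\theta g^{2/3}$, where $\theta$ is a small constant. Admissibility gives $C/g\le CL^6\le T/2$. Until $h$ reaches $h_c-\delta'$, the solution is dominated by the one with that constant input. It takes a further time at most $C\delta'/g=C\theta^{3/2}\delta'^{-1/2}$ to reach $h_c+\delta'$. For small $\theta$, equation~\ref{eq:delay} shows that the low state survives this passage, so $h(\tau)\ge h_c+\delta'$. It is then lost within a time $C\delta'^{-1/2}$, during which $h$ grows by at most $Cg^{2/3}$.

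{\it Part (b).} Here $C/g\le T$, so Lemma~\ref{lem:persist} gives $h(\tau)\ge h_c-\delta$. If $h$ reaches $h_c+\delta$, it grows by at most a further $Cg\delta^{-1/2}\le C\delta$ before $\tau$.

{\it Part (c).} Here $\Gamma(\delta)=\log(1/g)$. Let $\delta_1$ be a large multiple of $\delta$, so that the corresponding horizon exceeds $g^{-2}$. Lemma~\ref{lem:persist} gives $h(\tau)\ge h_c-\delta_1$. Let $\delta_2$ be a small multiple of $\delta$, so that the upper bound on the lifetime in Theorem~\ref{th:life} is at most $g^{-1/2}$. Then $h(\tau)\le h_c-\delta_2+Cg^{1/2}$. Since $\delta_2\ge L^{-4}$ and $\log(1/g)\ge C_0(\log L)^5$, the last term is at most $\delta_2/2$.\eop

\section{Conclusion}
For the additive-noise network, the proposal of Cowan {\it et al.} (2012) holds in one respect and needs correction in another. The saddle-node does give rise to a renormalized critical point, and a slow anti-Hebbian synapse drives the network towards it. Above six dimensions, on a suitably large torus, that point is exponentially sharp and the synapse can reach it with exponential accuracy. However, the dimension that decides the fate of the low state is six. In five dimensions or fewer, the barrier falls as $N\delta^{(6-d)/4}$, and a sufficiently slow synapse loses the low state before reaching the critical point.

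We have not treated the master equation itself, a fluctuating refractory factor, or independent synapses at different sites. We have not followed the invasion of the high state after $\tau$, nor determined the behavior for $\delta$ below the stated ranges. In six dimensions our bounds on $\log\tau$ differ by a factor $\log(1/\delta)$.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\subsection{Comparing with the mean-field equation}
We prove Lemma~\ref{lem:quiet}. The process $y=u-\varepsilon O$ solves
\[
y'=(D\Delta-1)y+f(wy+\varepsilon wO+h).
\]
While the noise is quiet, it can therefore be compared with solutions of the scalar equations $v'=f(v+h\pm\kappa)-v$. By convexity $f(v)\ge v$, with equality only at $v=0$.

(i) For all small $\kappa$, the function $f(v-5\kappa)-v$ has a positive lower bound on $[-2\rho,-\rho/4]$ that does not depend on $\kappa$. The scalar solution from $-\rho-\kappa$ thus increases to $-\rho/4$ within a fixed time $t_0$, and stays above that level. Now use $u\ge v-\kappa$.

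(ii) For $\kappa=0$, the solution of $v'=f(v+5\kappa)-v$ from $-\rho+\kappa$ is strictly negative on $[0,2K]$. By continuity it is at most $-\kappa$ there for small $\kappa$. Now use $u\le v+\kappa$.

(iii) For $h=-2\kappa$, the constant $0$ is a supersolution for $y$. So $y\le0$, and all currents are at most $-\kappa$. For $h=2\kappa$, the lower scalar solution has $v'=f(v+\kappa)-v\ge\kappa$. After a time $2\rho/\kappa$ we have $y\ge0$, and all currents are at least $\kappa$.\eop

\section*{References}
\begin{harvard}
\item[] Bak P, Tang C \& Wiesenfeld K 1988 {\it Phys. Rev. A} {\bf 38} 364.
\item[] Berglund N \& Gentz B 2002 {\it Nonlinearity} {\bf 15} 605.
\item[] Berglund N \& Nader R 2023 {\it Stoch. Partial Differ. Equ. Anal. Comput.} {\bf 11} 348.
\item[] Binder K 1984 {\it Phys. Rev. A} {\bf 29} 341.
\item[] Bogachev V I 1998 {\it Gaussian Measures} (Providence, RI: American Mathematical Society).
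\item[] Bolthausen E 1989 {\it Commun. Math. Phys.} {\bf 123} 529.
\item[] Brinkman B A W 2023 arXiv:2301.09600.
\item[] Brydges D C, Fr\"ohlich J \& Sokal A D 1983 {\it Commun. Math. Phys.} {\bf 91} 141.
\item[] Buice M A \& Cowan J D 2007 {\it Phys. Rev. E} {\bf 75} 051919.
\item[] Cowan J D, Neuman J \& van Drongelen W 2012 Self-organized criticality in a network of interacting neurons, arXiv:1209.3829.
\item[] Gil L \& Sornette D 1996 {\it Phys. Rev. Lett.} {\bf 76} 3991.
\item[] Gloria A \& Otto F 2011 {\it Ann. Probab.} {\bf 39} 779.
\item[] Gunton J D \& Yalabik M C 1978 {\it Phys. Rev. B} {\bf 18} 6199.
\item[] Haberman R 1979 {\it SIAM J. Appl. Math.} {\bf 37} 69.
\item[] Kaplan S 1963 {\it Commun. Pure Appl. Math.} {\bf 16} 305.
\item[] Klein W, Gould H, Gulbahce N, Rundle J B \& Tiampo K 2007 {\it Phys. Rev. E} {\bf 75} 031114.
\item[] Klein W \& Unger C 1983 {\it Phys. Rev. B} {\bf 28} 445.
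\item[] Muratov C B \& Vanden-Eijnden E 2004 {\it J. Stat. Phys.} {\bf 114} 605.
\item[] Nash J 1958 {\it Amer. J. Math.} {\bf 80} 931.
\item[] Piuvezam H C, Marin B, Copelli M \& Mu\~noz M A 2023 arXiv:2301.06839.
\item[] Saloff-Coste L \& Z\'u\~niga J 2011 {\it Ann. Probab.} {\bf 39} 1161.
\end{harvard}

\end{document}
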